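# Forgiveness without Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sufficiently patient players learn to play an infinitely repeated finite game by hypothesis testing. For any number of players and any $\epsilon>0$, we construct $\epsilon$-optimal response rules, each using only its owner's payoffs, that select subgame-perfect $\epsilon$-equilibria whose continuation payoffs after *every* history lie within $\epsilon$ of one Pareto-efficient point. The selection holds for all powerful tests with fine tolerance and large, comparable samples, and for all flexible ways of revising hypotheses, conservative or not. If samples grow like the square root of time, such an equilibrium is almost surely reached and never left. These rules are discontinuous in the hypotheses. For two players who also remember how long play has been cycling, continuous rules suffice. For three or more equally patient players who remember at least three periods, there are games in which no continuous rules do. *Journal of Economic Literature* Classification: C72; C73; D83.

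*Key Words:* Repeated games; Hypothesis testing; Equilibrium selection; Forgiveness.

> "Pray you now, forget and forgive."
> William Shakespeare, *King Lear*

## 1 Introduction

Two patient players face the Prisoner's Dilemma in every period:

| | $C$ | $D$ |
|---|---|---|
| $C$ | 2, 2 | 0, 3 |
| $D$ | 3, 0 | 1, 1 |

In equilibrium they may defect forever, cooperate until the first mistake, or cooperate and recover from their mistakes. The Folk Theorem (Fudenberg and Maskin 1986) does not choose among these outcomes. Nor does Foster and Young's (2003) theorem that players who test hypotheses about each other are near some equilibrium most of the time.

Norman (2006) argues that hypothesis testing favors the third outcome. His theorems concern two patient players who are "conservative," in that they nearly always replace a rejected hypothesis by a nearby one. They state that, for some $\theta>0$, play is mostly close to "$\theta$-forgiving" strategies: each player's worst-case history either leads to weakly $\theta$-efficient play or has probability at most $\theta$.

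This paper obtains a stronger conclusion without conservatism, by specifying how players choose among their nearly optimal responses. Theorem 1 allows any number of patient players, any powerful tests and any flexible revision of hypotheses. Its error $\epsilon$ is prescribed in advance. It gives proximity to the strong Pareto frontier after every history, with no exceptional set. With growing samples, "most of the time" becomes "from some date onward."

Norman lets a player change his response function whenever he changes his hypothesis, whereas Foster and Young require a single continuous function. Theorem 1 uses this freedom, and the other two results ask whether it is needed. Theorem 2 dispenses with it for two players whose memory includes the length of the current cycle of play. There we construct continuous response functions *all* of whose fixed points are nearly efficient after every history. Theorem 3 shows that this is impossible in general with three or more players.

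The equilibria throughout are approximate, and patience is chosen after $\epsilon$. The positive results concern particular response rules. Section 4.1 explains why some such restriction is unavoidable.

## 2 Efficiency and Selection in Repeated Games

Evolutionary arguments for efficiency often rest on Robson's (1990) secret handshake (see also Binmore and Samuelson 1992). Fudenberg and Maskin (1990) place the handshake after the worst history, where the player who offers it has nothing to lose. Norman (2006) carries their idea into hypothesis testing, and it underlies our Theorem 2 as well. Norman (2018) shows that, for two arbitrarily patient players, profiles with inefficient pure stage-Nash continuations are not strategically stable. We also borrow from the reputation literature the idea that a small probability of commitment can force efficiency, as it does for Aumann and Sorin (1989) in games of common interest.

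For stage-game learning, Arieli and Babichenko (2012) and Pradelski and Young (2012) give rules that select efficient outcomes. The closest result for repeated-game strategies is Jindani's (2022). He combines hypothesis testing with payoff-dependent experimentation, and selects a subgame-perfect equilibrium with efficient payoffs in two-player games. Yang and Wu (2025) and Wang and Wu (2026) use payoff-dependent exploration with many players, in normal-form and Markov games respectively. They select approximate equilibria that maximize the lowest transformed payoff.

These last three papers identify a particular payoff or selection criterion, which we do not. They do so by comparing the rates at which different equilibria are abandoned, and such comparisons are sensitive to how the noise is specified (Bergin and Lipman 1996). Our argument makes no such comparison. Under our rules, strategies that are far from efficient after any history leave some player with a false hypothesis, which any powerful test will detect.

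## 3 Hypothesis Testing

There are $n\ge2$ players, with finite action sets $X_i$, $|X_i|\ge 2$, payoffs $u_i:X\to[0,1]$, where $X=\prod_i X_i$, and discount factors $\rho_i<1$. Actions are publicly observed. Let $F$ be the convex hull of $u(X)$. A point $v\in F$ is *efficient* if no other point of $F$ is at least as large in every coordinate.

A *memory* is a finite set $H$ of *records*, with a rule that updates $h$ to $hx$ when the profile $x$ is played. Each record is reachable from every other, and the initial record is arbitrary. The standard case is *memory $m$*, where $H=X^m$ lists the last $m$ profiles. Player $i$'s *responses* are the elements of $\mathcal A_i=\Delta(X_i)^H$, and his *models* are the elements of $\mathcal B_i=\prod_{j\ne i}\mathcal A_j$. Distances are in the maximum norm.

Let $U_i(h;a)$ be $i$'s normalized discounted payoff from record $h$ under the profile $a$. Let $V_i(h;b_i)$ be the most he can obtain against $b_i$ with any strategy of the repeated game. Some element of $\mathcal A_i$ attains this at every $h$. A response $a_i$ is *$\sigma$-optimal* against $b_i$ if
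$$U_i(h;a_i,b_i)\ge V_i(h;b_i)-\sigma\qquad\text{for all }h.$$
A profile is a *$\sigma$-equilibrium* if each $a_i$ is $\sigma$-optimal against $a_{-i}$. It is then a subgame-perfect $\sigma$-equilibrium, with no restriction on the memory of deviations.

A *$\sigma$-optimal response rule* assigns to each model a probability distribution over $\sigma$-optimal responses that give every action positive probability. A player draws his response when he adopts a model, and keeps it as long as he keeps the model. A deterministic and continuous rule $A_i$ is a *$\sigma$-smoothed best response function*. A *fixed point* of such functions is a profile with $a_i=A_i(a_{-i})$ for all $i$. A rule is *uncoupled* if it does not depend on the other players' payoff functions.

Learning follows Foster and Young (2003). A player who is not testing at date $t$ starts a test with probability $1/s_i(t)$, and it lasts $s_i(t)\ge2$ periods. If it rejects, he draws a new model. The players randomize independently given the past.

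- Revision is *flexible* if, for each $\xi>0$, the probability of drawing from any given $\xi$-ball of $\mathcal B_i$ has a positive lower bound, independent of the ball and the past.
- The tests, which may be randomized, are *powerful at tolerance $\tau$* if there are $c\in(0,\tau)$ and $K,r>0$ with the following property. Suppose a profile $a$ produced by the rules is played throughout a test of length $s$. Then, whatever the past, the test rejects with probability at most $Ke^{-rs}$ if $|b_i-a_{-i}|\le c$, and at least $1-Ke^{-rs}$ if $|b_i-a_{-i}|>\tau$.[^1]
- Samples are *comparable* if they are constant over time and $\max_i s_i\le(\min_i s_i)^p$, for a fixed $p<2$. They are *growing* if $s_i(t)=\lceil\beta_i\sqrt t\rceil+1$ for some $\beta_i>0$.

[^1]: Such tests exist whenever the response probabilities are bounded away from zero, as they are for all the rules below. Reject if the empirical frequencies at some record differ from the model by more than $\tau/2$. Except with exponentially small probability, each record is visited a number of times proportional to $s$, and Hoeffding's inequality applies with $c=\tau/4$.

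## 4 Responses and Forgiveness

We ask for selection that holds whichever tests and revision probabilities the players use.

**Definition 1** *Response rules* select *a set $S$ of profiles if the following hold for every sufficiently small $\tau$, all tests powerful at tolerance $\tau$, all flexible revision probabilities and all initial models.*

*(a) Given $\epsilon'>0$, if samples are comparable and sufficiently large, then almost surely the response profile lies in $S$ on a set of dates of lower density at least $1-\epsilon'$.*

*(b) If samples are growing, then almost surely there is a date after which no model is rejected and the response profile is a fixed element of $S$.*

The sample size required in (a) may depend on the game, the tests and the revision probabilities. Any given degree of conservatism is allowed, and so is none.

### 4.1 Example: Prisoner's Dilemma

Suppose first that the players use logit responses. Against a model that ignores history, the logit response also ignores history and nearly always defects. There is therefore a fixed point near perpetual defection, however patient the players are. Lemma 2 in the appendix shows that suitable powerful tests keep play near any given fixed point most of the time. Efficiency in the sense of Definition 1 thus cannot hold for all response functions.

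Now give each player a habit. When recent play forms a pattern that would pay him about as much as he expects in his worst case, or more, he resolves with small probability to keep repeating it. He stops when his opponent does, or after a long but bounded time. The habit is cheap under any model: while the opponent goes along he earns an acceptable payoff, and the cost of being let down is incurred only rarely.

Against a player with this habit, however, a stretch of mutual cooperation is very valuable. Continuing it offers a small chance of a very long run of payoff 2. Such stretches arise by mistake at a rate that does not vanish as the run is made longer. A patient opponent with a correct model must therefore expect substantially more than 1 in his worst case. This rules out perpetual defection, and also trigger strategies, whose worst case is perpetual defection. Theorem 2 makes this reasoning precise.

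### 4.2 General Case

**Definition 2** *A profile $a$ is* uniformly $\epsilon$-forgiving *if there is an efficient $v\in F$ such that $|U_i(h;a)-v_i|\le\epsilon$ for every player $i$ and every record $h$.*

No sequence of mistakes then costs any player more than $2\epsilon$ in continuation payoff. With a common discount factor all repeated-game payoffs lie in $F$, so such a profile is $\theta$-forgiving in Norman's sense for every $\theta>\epsilon$.

**Theorem 1 (Any number of players)** *Fix the action sets and $\epsilon>0$. For every sufficiently large $m$ there is $\bar\rho<1$ such that, if all $\rho_i\ge\bar\rho$, there are uncoupled $\epsilon$-optimal response rules with memory $m$ that select the uniformly $\epsilon$-forgiving $\epsilon$-equilibria, whatever the payoff functions.*

All proofs are in the appendix. With growing samples, fact (F2) there and the ergodic theorem show that realized average payoffs also converge almost surely, to a point within $\epsilon$ of an efficient one.

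The rule asks a player to be *receptive* when he can afford it, meaning that he goes along with any established cycle that pays him roughly what he expects. If everybody is receptive, any player can install a cycle that benefits all, so nearly optimal play is nearly efficient. A player who cannot afford to be receptive shifts one of his probabilities slightly. The shifts are arranged so that somebody's model must then be wrong.

That last device is discontinuous. To do without it, we add a counter to the players' memory. Choose a set $\Gamma\subset X^m$ containing exactly one word from each class of cyclic rotations. *Streak memory $(m,M)$* has records $(g,d)$, where $g=(g_1,\dots,g_m)$ lists the last $m$ profiles, oldest first, and $0\le d\le M$. After $x$ is played, the word becomes $(g_2,\dots,g_m,x)$ and the counter becomes
$$d'=\begin{cases}\min\{d+1,M\}&\text{if }x=g_1,\text{ and either }d>0\text{ or }g\in\Gamma,\\ 0&\text{otherwise.}\end{cases}$$
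We keep only the records reachable from those with counter zero. The counter measures how long play has been repeating a cycle. The resulting strategies include all those with memory $m$, and after the initial periods they have memory at most $2m+M$.

**Theorem 2 (Two players, continuous responses)** *Let $n=2$, and fix the action sets and $\epsilon>0$. Take $m$ sufficiently large, then $M$ sufficiently large, and then $\rho_1,\rho_2$ sufficiently close to one. There are uncoupled $\epsilon$-smoothed best response functions with streak memory $(m,M)$ such that, whatever the payoff functions, every fixed point is a uniformly $\epsilon$-forgiving $\epsilon$-equilibrium. These functions select the uniformly $\epsilon$-forgiving $\epsilon$-equilibria.*

The main difficulty is that the two players' worst cases may differ, so that whenever one has nothing to lose the other has a great deal. The proof lets each player act as though the history were the other's worst. Their memories soon merge, which yields a record that is nearly worst for both. Like mutual minmaxing in Fudenberg and Maskin (1986), this works only for two players, and the next result shows that the limitation is real.

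**Theorem 3 (Three or more players, continuous responses)** *For every $n\ge3$ there is a stage game, with a strict Nash equilibrium paying everybody $1$, that has the following property. Take any memory that retains the last three profiles, any common discount factor $\rho\ge39/40$, and any $\sigma$-smoothed best response functions with $\sigma\le1/(640n)$, uncoupled or not. Then there is a fixed point at which all continuation payoffs are below $4/5$. Moreover, the functions do not select the uniformly $\epsilon$-forgiving profiles for any $\epsilon\le1/5$.*

In this game at most one player at a time has nothing to lose, and the others can ignore his overtures.

## 5 Conclusion

Patient hypothesis testers can learn to forgive without being conservative, provided that they use the slack in their optimization to go along with acceptable patterns of play. Two players with streak memory can do this through fixed continuous response functions. Larger groups in general cannot, but they succeed once their responses may change discontinuously with their models.

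The patience and sample sizes required by our proofs are very large, and we make no claim about the speed of learning. We also leave open whether Theorem 2 holds with plain memory $m$ in place of streak memory.

## Appendix

Write $\bar u(g)$ for the mean payoff vector of a word $g$. The *span* of a function on $H$ is its maximum less its minimum. We take $\epsilon\le1$ and use four elementary facts.

**(F1)** Changing strategies by at most $\xi$ changes $U_i$ and $V_i$ by at most $n|X|\xi/(1-\rho_i)$. This follows by coupling the two plays.

**(F2)** If $a$ gives all actions positive probability, its long-run average payoff vector lies in $F$. Its $i$th coordinate is the mean of $U_i(\cdot\,;a)$ under the stationary distribution on $H$. Against any $b_i$, every strategy has long-run expected average payoff at most $\max_hV_i(h;b_i)$, and an optimal one has at least $\min_hV_i(h;b_i)$. These statements follow by summing the Bellman relations over time.

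**(F3)** Each $v\in F$ is within $|X|/k$ of $\bar u(g)$ for some $g\in X^k$, by rounding weights. If $w_t\in[0,1]$ has period $k$ and mean $\bar w$, then $|\sum_{t<T}\rho^t(w_t-\bar w)|\le k$ for all $T$ and all $\rho\in(0,1]$, by summation by parts.

**(F4)** With memory $m$, if all probabilities in $a$ are at least $\zeta$, then $U_i(\cdot\,;a)$ and $V_i(\cdot\,;a_{-i})$ have span at most $(1-\rho_i^m)/(\rho_i^m\zeta^{nm})$. Indeed, $a$ reaches any record in $m$ periods with probability at least $\zeta^{nm}$, so either function $Y$ satisfies $\min Y\ge\rho_i^m(\min Y+\zeta^{nm}\operatorname{span}Y)$.

Call a state of the learning process *accurate* if $|b_i-a_{-i}|\le\tau$ for all $i$. Call it *great* if $|b_i-a_{-i}|\le c$ for all $i$ and no test is in progress. The first lemma adapts Foster and Young's (2003) argument; compare also Assumption 2 of Yang and Wu (2025). Germano and Lugosi (2007) use changing parameters to obtain almost sure convergence in a related process.

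**Lemma 1** *Suppose that the response rules satisfy two conditions.*

*(i) For some $d_0>0$, each $\mathcal B_i$ contains $n+1$ balls that are pairwise at least $d_0$ apart, and responses drawn at models in different balls are at least $d_0$ apart.*

*(ii) There is a profile $a^*$ such that, for every $c'>0$, all models sufficiently near $a^*_{-i}$ lead player $i$ to a response within $c'$ of $a_i^*$ with probability bounded away from zero.*

*If, for all small $\tau$, the profile of every accurate state lies in $S$, then the rules select $S$.*

**Proof.** Take $\tau<d_0/4$. Choose $\xi\le c/2$ such that (ii) applies, with $c'=c/2$, to models within $\xi$ of $a^*_{-i}$. Say that player $i$ *hits the target* if he draws such a model and then a response within $c/2$ of $a_i^*$.

Whenever some players reject, the next state is inaccurate with probability at least some $f>0$. To see this, pick one rejecting player $j$ and condition on the others' draws. One of his balls is farther than $\tau$ from the new $a_{-j}$, and flexibility applies.

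Start from an inaccurate state. Suppose that the sample sizes of the tests in progress, and those for the next $T_0=(2n+3)s^*$ dates, lie in $[s_*,s^*]$, with $Ke^{-rs_*}\le1/2$. Consider the following events.

**Step 1.** No test starts for $s^*$ periods, and the state is still inaccurate after each of the at most $n$ dates at which a rejection occurs. At the end no test is in progress, and some player $i$ has a model that is wrong by more than $\tau$.

**Step 2.** Choose one of $i$'s balls that is farther than $2\tau$ from $a^*_{-i}$, and whose responses are farther than $\tau$ from every opponent's model of $i$. These $n$ requirements each exclude at most one ball, so the choice is possible. Player $i$ tests, rejects and draws a model in this ball.

**Step 3.** Every opponent's model is now wrong by more than $\tau$. Each opponent in turn tests, rejects and hits the target.

**Step 4.** Player $i$'s model is now wrong by more than $2\tau-c/2>\tau$. He tests, rejects and hits the target. The state is great.

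Allot $2s^*$ dates to each of the $n+1$ tests in Steps 2–4. Require it to start in the first half of its allotment, and require that no other test starts. Each test has $s^*$ possible starting dates, each with starting probability at least $1/s^*$. The required timing therefore has probability at least $(1-1/s_*)^{nT_0}\ge4^{-nT_0/s_*}$. Each required rejection has conditional probability at least $1/2$, and each required draw has probability bounded below. So a great state is reached within $T_0$ dates with probability at least
$$q=q_0\,4^{-n(2n+3)s^*/s_*},$$
where $q_0>0$ does not depend on the sample sizes.

After a great state, the profile is unchanged until the first rejection. A given test of length $s$ produces that first rejection with probability at most $Ke^{-rs}$.

For (a), divide time into blocks of length $T=\lceil e^{rs_*/2}\rceil$. The expected number of inaccurate dates in a block before its first great state is at most $T_0/q$. Given the past, the expected fraction of inaccurate dates in the block is therefore at most
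$$\frac{T_0}{qT}+nTKe^{-rs_*}.\tag{1}$$
This tends to zero as $s_*\to\infty$, because $s^*/s_*=o(s_*)$. The strong law for bounded martingale differences gives (a).

For (b), the ratio of the largest to the smallest sample size on $[t,2t]$ is bounded, and $T_0\le t$ for large $t$. Thus $q$ is bounded away from zero. Also $\sum_t\sum_iKe^{-rs_i(t)}<\infty$. Let $Z$ be the event that only finitely many dates are inaccurate. At every late inaccurate date, the conditional probability of $Z$ exceeds a fixed positive number. By Lévy's zero–one law that conditional probability tends to zero almost surely outside $Z$, so $P(Z)=1$. Finally, each rejection produces an inaccurate state with conditional probability at least $f$. Hence there are almost surely only finitely many rejections. ∎

The second lemma is a version of Bergin and Lipman's (1996) observation.

**Lemma 2** *Let $a$ be a fixed point of smoothed best response functions. For any neighborhood of $a$ and any $\tau$, there are tests powerful at tolerance $\tau$ with the following property. Under any flexible revision with a common sample size $s$, the long-run fraction of dates spent outside the neighborhood is almost surely at most a bound that vanishes as $s\to\infty$.*

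**Proof.** Take powerful tests with constants $c,K,r$. Choose $\xi\le c/2$ such that models within $\xi$ of $a_{-i}$, for all $i$, give a profile that is in the neighborhood and within $c/2$ of $a$. Let a player whose model is outside his $\xi$-ball also reject spontaneously, with probability $e^{-rs/(4n)}$ per test. The tests remain powerful.

From any state, let the tests in progress end. Then let each player outside his ball test, reject and enter it. This takes at most $T_0$ dates and has probability at least a constant times $e^{-rs/4}$. The resulting state is great, and no spontaneous rejections occur in it. The estimate (1), with this value of $q$, now bounds the fraction of dates outside the neighborhood, and it tends to zero. ∎

**Proof of Theorem 1.** Put
$$\gamma=\frac\epsilon5,\qquad\delta=\frac{\gamma^2}{6n^2},\qquad k=\left\lceil\frac{|X|}\delta\right\rceil,\qquad\eta=\frac{\gamma}{3n|X|}.$$
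Take any $m\ge2k$ with $(k+1+1/\eta)/(m-k)\le\gamma$. Choose $\zeta\in(0,\eta]$, set $\zeta_0=\zeta/(4|X|)$, and choose $\zeta_1\in(0,\zeta_0]$, so that
$$n\zeta\big((m+1)\eta^{-nm}+k+1\big)\le\delta,\qquad 3n|X|\zeta_1\big(m\zeta_0^{-nm}+k+1\big)\le\delta.\tag{2}$$
Choose $\bar\rho$ so that the bound in (F4), with $\zeta_1$ in place of $\zeta$, is at most $\delta$ for $\rho_i\ge\bar\rho$.

A record $h=(h_1,\dots,h_m)$ is *periodic* if $h_l=h_{l+k}$ for all $l\le m-k$. Its *cycle* is its last $k$ entries, up to rotation, and $\bar u(h)$ denotes the mean payoff of that cycle. A periodic record with cycle $g$ is a *$g$-record*. At any record, the profile $h_{m-k+1}$ *continues* the pattern and every other profile *breaks* it. Continuing at a $g$-record gives another $g$-record. After a break, the next $m-k$ records are not periodic.

Suppose that breaks at $g$-records have probability at most $\beta$ per period, and that the expected time to return to a $g$-record is always at most $R$. By (F3), a stay of $\ell$ periods pays player $i$ within $k+1$ of $\ell\bar u_i(g)$. His long-run average payoff is therefore at least
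$$\bar u_i(g)-\beta(R+k+1).\tag{3}$$

**Step 1: The rule.** Call $a_i$ *receptive* given $b_i$ if:

- all its probabilities are at least $\zeta_1$, and at nonperiodic records they are at least $\eta$;
- at each periodic $h$ with $\bar u_i(h)\ge\min_{h'}U_i(h';a_i,b_i)-2\delta$, it plays $i$'s continuing action with probability at least $1-\zeta$.

Fix one record, one action for each player, and a large integer $N$. The *tag* of $a_j\in\mathcal A_j$ is obtained by multiplying its probability of that action at that record by $N$, rounding to the nearest integer, and reducing modulo $2n+2$.[^2] Let $\mathcal G_i$ be the finite set of responses whose probabilities are all positive multiples of $1/N$.

As $N\to\infty$, the members of $\mathcal G_i$ with any given tag become dense in $\mathcal A_i$. Take $N$ so large that they approximate every response to within $\zeta_1$ and, by (F1), include a $4\gamma$-optimal response to every model. This choice does not depend on payoffs.

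On adopting $b_i$, player $i$ reads the tag $z$ of his model of player $i-1$, where player $0$ means player $n$. If $\mathcal G_i$ contains receptive $4\gamma$-optimal responses with tag $z$, he draws one uniformly. Otherwise he *objects*, and draws uniformly a $4\gamma$-optimal member of $\mathcal G_i$ with tag $z+1$. This rule is uncoupled and $\epsilon$-optimal.

Fix $\tau_0<1/(4N)$ such that $n|X|\tau_0/(1-\rho_i)\le\delta$ for all $i$.

[^2]: Signalling through play is a familiar device in uncoupled learning; see Hart and Mas-Colell (2006).

**Step 2: Accurate states are forgiving equilibria.** Consider an accurate state with $\tau\le\tau_0$. By (F1), its profile $a$ is a $(4\gamma+2\delta)$-equilibrium, and hence an $\epsilon$-equilibrium.

Every tag is read correctly. So each player's tag equals his predecessor's, plus one if he objects. Summing around the circle shows that the number of objectors is divisible by $2n+2$, and it must be zero. Thus everybody is receptive, and by (F4) each $U_i(\cdot\,;a)$ and $V_i(\cdot\,;a_{-i})$ has span at most $\delta$.

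Let $v^a\in F$ be the long-run average payoff of $a$. Take an efficient $v\ge v^a$, and $g\in X^k$ with $|\bar u(g)-v|\le\delta$. By (F2) and (F1),
$$\bar u_i(g)\ge v_i^a-\delta\ge\min_hU_i(h;a_i,b_i)-2\delta\qquad\text{for all }i.$$
Every player therefore continues at $g$-records with probability at least $1-\zeta$.

Consider the following strategy for a player $j$. At $g$-records he continues. Elsewhere he makes repeated attempts, stopping as soon as a $g$-record appears. In an attempt he breaks the pattern once, and then plays his part of $g$ cyclically for $m$ periods.

While the others also play their parts of $g$ during those $m$ periods, every record before the first $g$-record is nonperiodic. The first $m-k$ records contain the break, and each later one ends with a full cycle of $g$, so it is periodic only if it is a $g$-record. Each attempt thus succeeds with probability at least $\eta^{nm}$.

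By (3) and (2), this strategy has long-run average payoff at least $\bar u_j(g)-\delta\ge v_j-2\delta$. By (F2) and the span bound, $V_j(h;a_{-j})\ge v_j-3\delta$ for all $h$. Hence
$$v_j-4\gamma-5\delta\le U_j(h;a)\le v_j^a+\delta\le v_j+\delta ,$$
and $a$ is uniformly $\epsilon$-forgiving.

**Step 3: A profile to which nobody objects.** We use a noisy form of Friedman's (1971) Nash reversion. Let $\alpha$ be a mixed Nash equilibrium of the stage game, with payoff vector $e\in F$. Put $\psi(t)=\min\{t,nt/\gamma\}$, and now let $v$ maximize $\sum_i\psi(v_i-e_i)$ over $F$. The maximum is nonnegative and each term is at most one, so
$$v_i\ge e_i-\gamma\qquad\text{for all }i.\tag{4}$$
The slopes of $\psi$ lie between $1$ and $n/\gamma$. Maximality therefore gives, for $v'\in F$,
$$v'_i\ge v_i-6\delta\ \text{ for all }i\ne j\quad\Longrightarrow\quad v'_j\le v_j+6\delta n(n-1)/\gamma\le v_j+\gamma.\tag{5}$$

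Choose $g\in X^k$ with $|\bar u(g)-v|\le\delta$. Say that $i$ *accepts* a cycle if its mean payoff to him is at least $v_i-6\delta$. Define a response for $i$ as follows.

- At $g$-records, each noncontinuing action has probability $2\zeta_1$.
- At records of other cycles that he accepts, each noncontinuing action has probability $2\zeta_0$.
- At all remaining records, action $x_i$ has probability $(1-2\eta|X_i|)\alpha_i(x_i)+2\eta$.

Let $a_i^*\in\mathcal G_i$ have tag zero and be within $\zeta_1$ of this response.

All probabilities in $a^*$ are at least $\zeta_1$, and away from $g$-records they are at least $\zeta_0$. So (3) applies with $\beta=3n|X|\zeta_1$ and $R=m\zeta_0^{-nm}$. With (2), (F2) and (F4), it gives
$$U_i(h;a^*)\ge v_i-3\delta\qquad\text{for all }i,h.\tag{6}$$

Now let $j$ use any strategy against $a^*_{-j}$. At a nonperiodic record each opponent $i$ is within $3\eta|X|$ of $\alpha_i$ in total variation. By (4), $j$'s expected stage payoff there is at most $e_j+\gamma\le v_j+2\gamma$.

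The other dates form runs of periodic records, each run having a single cycle, separated by at least $m-k$ dates. If all of $j$'s opponents accept the cycle, then by (5) and (F3) a run of length $\ell$ pays him at most $\ell(v_j+\gamma)+k+1$. Otherwise some opponent breaks it with probability at least $\eta$ in each period, so its expected length is at most $1/\eta$. His long-run average payoff is thus at most
$$v_j+2\gamma+\frac{k+1+1/\eta}{m-k}\le v_j+3\gamma .$$
By (F2) and (F4),
$$V_j(h;a^*_{-j})\le v_j+3\gamma+\delta\qquad\text{for all }j,h.\tag{7}$$

Let $|b_i-a^*_{-i}|\le\tau_0$. By (6), (7) and (F1), $a_i^*$ is $(3\gamma+6\delta)$-optimal against $b_i$, and hence $4\gamma$-optimal. Also $\min_hU_i(h;a_i^*,b_i)\ge v_i-4\delta$, so receptiveness requires him to continue only cycles that he accepts. He continues those with probability at least $1-3|X|\zeta_0\ge1-\zeta$, and his probabilities at nonperiodic records are at least $\eta$. Thus $a_i^*$ is receptive. The tag he reads is zero, so he draws $a_i^*$ with probability at least $1/|\mathcal G_i|$. This is condition (ii) of Lemma 1.

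**Step 4: Selection.** For $l=0,\dots,n$, take a ball of radius $1/(4N)$ about a model in which the designated probability of player $i-1$ is $2l/N$. Responses drawn in this ball have tag $2l$ or $2l+1$. Condition (i) therefore holds with $d_0=1/N$. Lemma 1 and Step 2 complete the proof. ∎

**Proof of Theorem 2.** Put $\kappa=\epsilon/(2|X|+16)$ and take $m\ge|X|/\kappa$. Define
$$\Phi_0=2^{2m+4},\qquad\nu_\ell=\frac{e^{-(\Phi_\ell+1)/\kappa}}{|X|},\qquad\Phi_{\ell+1}=\frac{4(\Phi_\ell+1)}{\nu_\ell^{\ell+1}}.$$
This increasing sequence does not depend on $M$, the payoffs or the discount factors. Put $\Phi=\Phi_{m+1}$ and $q_*=\kappa/(2(\Phi+m+1))$. Take $M$, and then the $\rho_i$, such that
$$\frac{\kappa q_*M}2>\Phi+m+1,\qquad\rho_i^M\ge\frac12,\qquad(1-\rho_i)\Phi_{2m+M}\le\kappa.\tag{8}$$

**Step 1: The response function.** Fix a player and a model $b$, and drop the player's index. Define his worst-case value and what he has to lose by
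$$W=\min_hV(h;b),\qquad\varphi(h)=\frac{V(h;b)-W}{1-\rho}\ge0 .$$
His regret from action $y$ at $h$ is
$$\Delta(h,y)=\varphi(h)+W-\mathrm E\big[u(x)+\rho\varphi(hx)\big],$$
where $x$ consists of $y$ and an action drawn from $b(\cdot\mid h)$. The Bellman equation gives $\min_y\Delta(h,y)=0$. Since $\rho\ge1/2$, for every $y$ we have
$$0\le\Delta(h,y)\le\varphi(h)+1,\qquad\mathrm E\varphi(hx)\le2\varphi(h)+2.\tag{9}$$
For any strategy and bounded stopping time $T$, writing $\Delta_t$ for the regret at date $t$, telescoping gives
$$\mathrm E\sum_{t<T}\rho^t\Delta_t=\varphi(h^0)+\mathrm E\sum_{t<T}\rho^t\big(W-u(x^t)\big)-\mathrm E\rho^T\varphi(h^T).\tag{10}$$
Letting $T\to\infty$ shows that the strategy falls short of $V(h^0;b)$ by $(1-\rho)\mathrm E\sum_t\rho^t\Delta_t$.

Let $\pi(y\mid h)$ be proportional to $e^{-\Delta(h,y)/\kappa}$. The normalizing sum lies between $1$ and $|X|$, so
$$\sum_y\pi(y\mid h)\Delta(h,y)\le\kappa|X|,\qquad\pi(y\mid h)\ge\frac{e^{-(\varphi(h)+1)/\kappa}}{|X|}.\tag{11}$$

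Let $\chi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear between. Let $p(b)$ be one fixed coordinate of $b$; its only purpose is to make the response function nonconstant. For $g\in\Gamma$, set
$$q(g)=\frac{\kappa\,(1+p(b))}{2(\varphi(g,0)+m+1)}\;\chi\!\left(\frac{W-\bar u(g)}\kappa\right)\chi\!\left(\frac{\operatorname{span}V}\kappa\right)\le\frac12 .$$

To *repeat* is to play one's own action of $m$ periods ago. For $0\le d<M$, let $h_{g,d}$ be the record reached from $(g,0)$ when both players repeat $d$ times. Put
$$P_d=\prod_{l<d}\pi(\text{repeat}\mid h_{g,l}),\qquad w_d=\frac{q(g)}{q(g)+(1-q(g))P_d}.$$
At $h_{g,d}$, the response $A(b)$ repeats with probability $w_d$ and otherwise draws from $\pi$. At all other records it is $\pi$. This function is uncoupled, is continuous in the model and the payoffs, and gives every action positive probability.

By Bayes' rule, $A(b)$ generates the same play as the following procedure. On each visit to $(g,0)$ with $g\in\Gamma$, commit with probability $q(g)$ to a *spell* of repeating, which lasts until the counter is reset or reaches $M$. When uncommitted, use $\pi$. If play starts at $h_{g,d}$ with $d>0$, start committed with probability $w_d$.

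**Step 2: Near optimality against every model.** In a spell of length $T$, all profiles except perhaps the last follow the cycle $g$. Also $\bar u(g)\ge W-2\kappa$, since $q(g)>0$. By (10) and (F3), a spell starting at $h$ has expected discounted regret at most
$$\varphi(h)+m+1+2\kappa\,\mathrm E\sum_{t<T}\rho^t .$$
The normalized loss from any initial record therefore has four parts.

- Uncommitted periods contribute at most $\kappa|X|$, by (11).
- The last term above, summed over all spells, contributes at most $2\kappa$.
- At any date, the probability of starting a spell times $\varphi+m+1$ is at most $\kappa$. These terms contribute at most $\kappa$.
- A spell can be in progress initially only if $\operatorname{span}V\le2\kappa$. It then adds at most $(1-\rho)(\varphi+m+1)\le3\kappa$, by (8).

Hence $A(b)$ is $\sigma$-optimal, with $\sigma=(|X|+6)\kappa\le\epsilon/2$.

**Step 3: A record that is nearly worst for both players.** Let $a$ be a fixed point, and compute $W_i$ and $\varphi_i$ from the correct models. At a record where $\varphi_i=0$, player $i$ can reset the counter by not repeating. By (9), some record $h_i^0$ with counter zero has $\varphi_i(h_i^0)\le2$.

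Generate two sequences of records as follows. At step $t$, draw $x_1$ from $a_1(\cdot\mid h_2^t)$ and, independently, $x_2$ from $a_2(\cdot\mid h_1^t)$. Update both records by the same profile $x$. In the sequence $h_i^t$, player $i$'s opponent behaves as $i$'s model prescribes. So (9) gives $\mathrm E\varphi_i(h_i^t)+2\le4\cdot2^t$, and some realization satisfies
$$\sum_{t=0}^{2m}\big(\varphi_1(h_1^t)+\varphi_2(h_2^t)\big)\le\Phi_0 .$$

In this realization the two words agree from step $m$ onward. If some player fails to repeat in one of the last $m$ steps, both counters are reset and the records coincide. Otherwise the common word runs through all its rotations, including some $g\in\Gamma$, and both counters end up positive. Since both started at zero, both sequences have visited $(g,0)$, though perhaps at different times.

In either case there is a record $h^*$ with counter zero such that $\varphi_1(h^*),\varphi_2(h^*)\le\Phi_0$.

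**Step 4: Neither player has much to lose anywhere.** We claim that $\varphi_1,\varphi_2\le\Phi_\ell$ at every record reachable from $h^*$ in at most $\ell$ steps. Suppose this holds for $\ell$, and let $h$ be such a record.

By (11), both players' probabilities under $\pi$ are at least $\nu_\ell$ along a shortest path from $h^*$ to $h$. If $h=h_{g,d}$, then $d\le\ell$ and this path contains $h_{g,0},\dots,h_{g,d-1}$, because $h^*$ has counter zero. So $1-w_d\ge P_d/2\ge\nu_\ell^\ell/2$. Whatever the form of $h$, every action of either player thus has probability at least $\nu_\ell^{\ell+1}/2$ there. Now (9) gives $\varphi_i(hx)\le\Phi_{\ell+1}$ for every $x$, which proves the claim.

Any record $(g,0)$ is reached in $m+1$ steps, by playing a profile other than $g_m$ and then $g_1,\dots,g_m$. Every record is consequently reached in at most $2m+M$ steps. With (8), this gives
$$\varphi_i(g,0)\le\Phi\ \text{ for all }g,\qquad\operatorname{span}V_i\le\kappa.\tag{12}$$

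**Step 5: Efficiency.** We claim that, for $\{i,j\}=\{1,2\}$,
$$\text{no }v\in F\text{ has both }v_i\ge W_i\text{ and }v_j\ge W_j+2\kappa.\tag{13}$$
Otherwise (F3) gives $g\in\Gamma$ with $\bar u_i(g)\ge W_i-\kappa$ and $\bar u_j(g)\ge W_j+\kappa$. By (12), player $i$ commits at $(g,0)$ with probability at least $q_*$.

Let $j$ repeat from $(g,0)$ until the time $T$ at which the counter is reset or reaches $M$. Then $T=M$ with probability at least $q_*$. Since $\Delta$ and $\varphi$ are nonnegative, (10) and (F3) give
$$\Phi\ge\varphi_j(g,0)\ge\mathrm E\sum_{t<T}\rho_j^t\big(u_j(x^t)-W_j\big)\ge\frac{\kappa q_*M}2-m-1 .$$
This contradicts (8) and proves (13).

By Step 2 and (12), all continuation payoff vectors of $a$ lie in the box $Q=\prod_i[W_i-\sigma,W_i+2\kappa]$. By (F2), so does some point of $F$. Take an efficient $v'$ at least as large as that point.

If $v'\notin Q$, we may suppose that $v'_2>W_2+2\kappa$. The efficient point best for player 1 pays him $\max_xu_1(x)\ge W_1$, so by (13) it pays player 2 less than $W_2+2\kappa$. The efficient points form an arc along which $v_1$ rises as $v_2$ falls. Hence some efficient $v$ has $v_2=W_2+2\kappa$ and $v_1\ge v'_1\ge W_1-\sigma$. By (13), $v_1<W_1$, so $v\in Q$.

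Thus $Q$ always contains an efficient point. Its sides have length $\sigma+2\kappa=\epsilon/2$, so $a$ is a uniformly $\epsilon/2$-forgiving $\epsilon/2$-equilibrium.

**Step 6: Selection.** By continuity and compactness, the profiles of accurate states approach the set of fixed points as $\tau\to0$. By (F1), they are uniformly $\epsilon$-forgiving $\epsilon$-equilibria for small $\tau$. Brouwer's theorem supplies a fixed point, and continuity then gives condition (ii) of Lemma 1.

For condition (i), it suffices that $A_i$ be nonconstant. It then takes infinitely many values, and we may use small balls about three models with distinct responses. So consider models that ignore the record. For these, $\varphi=0$, and $\pi$ is the same at all records and equals the response at counter $M$. If $A_i$ were constant, $\pi$ would be the same for all such models. But let $g$ be the constant word at a profile that maximizes $u_i$. Then $q(g)=\kappa(1+p(b))/(2m+2)$, and the probability of repeating at $(g,0)$ would vary with $p(b)$, a contradiction. Lemma 1 now applies. ∎

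**Proof of Theorem 3.** The players will use their actions to name the current phase of play. Encoding of this kind is familiar from bounded-memory folk theorems (Barlo, Carmona, and Sabourian 2009).

**Step 1: The game.** There are $2n+1$ *regimes*: $O$, and $L_j$ and $B_j$ for each player $j$. Put
$$w_j(B_j)=0,\qquad w_j(L_j)=\tfrac14,\qquad w_j(O)=\tfrac12,\qquad w_j(R)=\tfrac34\ \text{ for all other }R.$$
Each player either names a regime or plays $*$. If at least $n-1$ players name $R$, the payoff vector is $w(R)$. If all play $*$, each receives $1$. Otherwise each receives $0$. Playing $*$ is a strict Nash equilibrium, and $(1,\dots,1)$ is the only efficient point.

In regime $B_j$, player $j$ is *free*. In all other cases a player is *bound*. A bound player *deviates* if he does not name the current regime. A profile is *legal* at $R$ if at most one player deviates.

A legal profile determines a successor regime. If nobody deviates, it is $R$. If $j$ deviates, then $O$ is followed by $L_j$, $L_j$ by $B_j$, and $L_l$ or $B_l$ with $l\ne j$ by $O$. A lone deviation by $j$ thus lowers $w_j$ by $1/4$.

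**Step 2: Three periods determine the regime.** A profile legal at a regime of type $O$ or $L$ has at least $n-1$ players naming it. For type $B$ the number is at least $n-2$. Suppose that one profile is legal at two distinct regimes. Counting players gives the following.

- At least one of the regimes has type $B$.
- If both do, there is a deviation in at least one. The successors are equal or have types $\{B,O\}$.
- If just one does, there is a deviation in both. From types $\{B,L\}$, the successors are equal or have types $\{B,O\}$. From types $\{B,O\}$, they have types $\{O,L\}$.

No profile is legal at both members of a pair $\{O,L\}$. So if a sequence of three profiles is legal from two starting regimes, it leads from both to the same regime.

For a record $h$, take the longest final segment of its last three profiles, possibly empty, that is legal from some regime. Start from the first such regime in a fixed ordering, and let $R(h)$ be the regime reached.

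If $x$ is legal at $R(h)$, then $R(hx)$ is its successor. For if the segment had length at most two, appending $x$ gives the new longest legal segment, with the same first starting regime. If it had length three, the new triple is legal and its final regime does not depend on the start.

**Step 3: An auxiliary map.** Let $T\in\{0,1,\dots,\infty\}$ be the date of the first deviation, and put $\Psi(a)=\max_h\mathrm E_h^a\rho^T$. This is continuous in $a$. Let $\lambda(a)$ equal $1$ if $\Psi(a)\le1/80$, equal $0$ if $\Psi(a)\ge1/40$, and be linear in $\Psi(a)$ between.

Define a continuous map $G$ on profiles as follows. Where $j$ is free, $G_j(a)$ agrees with $A_j(a_{-j})$. Where he is bound, it follows $A_j(a_{-j})$ with probability $\lambda(a)$ and otherwise names $R(h)$.

By Brouwer's theorem $G$ has a fixed point $a$. If $\lambda(a)=0$, nobody ever deviates and $\Psi(a)=0$, a contradiction. So $\Psi(a)<1/40$. We will show that $\lambda(a)=1$.

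Fix $h$, and write $R=R(h)$ and $V_j=V_j(\cdot\,;a_{-j})$. Generate the path from $h$ on which the bound players always name $R$ and the free player, if any, follows $a$. Along this path, use independent uniform variables to determine the first date $T_j$ at which each bound player $j$ would deviate under $a_j$. Use the same variables to determine the corresponding date $T'_j$ under $A_j(a_{-j})$. Then $T'_j\le T_j$ and $T=\min_jT_j$. Write $T_{-j}$ for the minimum of the $T_l$ over bound players $l\ne j$. We have $\mathrm E\rho^{T_{-j}}\le1/40$.

**Step 4: Deviations are costly.** A bound player can always name $R$, so
$$V_j(h)\ge w_j(R)-\tfrac1{40}.\tag{14}$$
We next show that $V_j(h)\le w_j(R(h))+1/20$ for all $h$, by induction on $w_j(R(h))$.

In regime $B_j$, the responses $a_j$ and $A_j(a_{-j})$ agree, and $j$ earns zero before $T$. So $\sigma$-optimality gives $V_j(h)\le1/40+\sigma\le1/20$.

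In any other regime $R$, the induction hypothesis shows that a lone deviation by $j$ yields him at most
$$(1-\rho)+w_j(R)-\tfrac14+\tfrac1{20}\le w_j(R)-\tfrac7{40}.$$
Conditioning on whether the first deviation is his alone shows that any strategy pays him at most $w_j(R)+\mathrm E\rho^{T_{-j}}\le w_j(R)+1/40$. This completes the induction.

Another player deviates in the current period with probability at most $1/40$. A deviating action, followed by optimal play, is therefore worth at most $w_j(R)-6/40$ to $j$. By (14), it falls short of $V_j(h)$ by at least $1/8$. This holds at every record at which $j$ is bound.

**Step 5: The fixed point.** The loss of a strategy is the expected discounted sum of its one-period shortfalls from $V_j$. Since $A_j(a_{-j})$ is $\sigma$-optimal,
$$\sigma\ge\tfrac18\,\mathrm E\big[\rho^{T'_j};\,T'_j\le T_{-j}\big]\ge\tfrac18\,\mathrm E\big[\rho^{T_j};\,T_j\le T_{-j}\big].$$
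Summing over the bound players gives $\mathrm E\rho^T\le8n\sigma\le1/80$. As $h$ was arbitrary, $\lambda(a)=1$, and $a$ is a fixed point of the original response functions.

Payoffs equal $w(R(h))$ before $T$, so $U_j(h;a)\le3/4+1/80<4/5$ for all $j$ and $h$. All continuation payoffs remain below $4/5$ on a neighborhood of $a$, and no profile there is uniformly $1/5$-forgiving. By Lemma 2, at every tolerance there are powerful tests for which part (a) of Definition 1 fails. ∎
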